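# Pricing New Columns with Optimal Subadditive Functions: A Logarithmic Loss in Random Set Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a nondegenerate linear program, a new column improves the optimum exactly when its reduced cost is negative. In an integer program the dual vector is replaced by an optimal subadditive function, and we ask how reliable the resulting test can be made. We answer this question for the set partitioning problem with $m$ rows whose columns are all $k$-subsets of the rows, with $k\ge3$ fixed and independent, identically distributed exponential costs. Costs are scaled so that the average amount worth paying for a new column has expectation 1. With high probability, every optimal subadditive function prices a constant fraction of the possible columns at $\Omega(\log m)$, and this order is best possible. If a duality gap $\gamma$ with $1\le\gamma=o(m)$ is allowed, the least average positive price is $\Theta(\log(m/\gamma))$. Thus in this model a random new column with negative reduced cost is almost never improving, whichever optimal function is used. It also follows that every optimal generator function of Klabjan needs $\Omega(m\log m)$ generator columns.

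*Keywords:* integer programming, subadditive duality, reduced cost, probabilistic analysis

## 1 Introduction

A common use of a dual solution is to decide whether a new variable is worth adding to a model. If a linear program (LP) has a nondegenerate optimal basis, one dual vector answers this question correctly for all new columns. Klabjan (2003) proposes to use optimal subadditive functions in the same way for an integer program (IP). His applications include column generation and telling the losers of an auction what they should have bid.

**Definition 1.** *A function $F:\mathbb Z^m_+\to\mathbb R$ is subadditive if $F(d+d')\le F(d)+F(d')$ for all $d,d'$. Given a feasible IP $z^{\rm IP}=\min\{cx:Ax=b,\ x\in\mathbb Z_+^n\}$ with nonnegative integral columns $a_i$, we call $F$ feasible if it is subadditive and $F(a_i)\le c_i$ for all $i$. Its gap is $z^{\rm IP}-F(b)\ge0$. An optimal subadditive function (OSF) is a feasible function with gap 0.*

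Let $F$ be an OSF. A new column $d$ of cost $t$ can lower the optimum only if its reduced cost $t-F(d)$ is negative. The converse may fail, because $F$ certifies that the columns with nonnegative reduced cost are useless even when added *together*. An IP has many OSFs, however. How often does the best of them raise a false alarm?

Subadditive duality goes back to Johnson (1973), and Wolsey (1981) develops its use for pricing and sensitivity analysis. Klabjan (2003) introduces the generator functions, shows that they contain an OSF, and reports small generator sets on set partitioning instances. Moazzez and Cheung (2014) and Angulo et al. (2024) extend these functions to mixed integer and conic programs. These works establish strong duality and valid bounds, but do not determine how accurate the best prices can be. For the assignment LP, Claus et al. (2020) study how many dual vectors are needed to obtain exact reduced costs. Probabilistic analyses of IPs such as Dyer and Frieze (1989) and Borst et al. (2023) concern the gap of the LP relaxation. For the model studied here, the order of the optimal value follows from Frankston et al. (2021). We know of no earlier lower bound on prices in a random IP that applies to all OSFs.

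We show that in random set partitioning with columns of size $k\ge3$, the unavoidable overpricing is a factor of order $\log m$. The lower bound places no restriction on how the function is encoded or computed. Its source is complementarity: many groups of a bounded number of new columns are together worth $\Omega(\log m)$, although a single column is worth 1 on average. We also determine, up to constant factors, how the overpricing decreases when a gap is allowed.

The proof uses several known ideas. Martin et al. (2005) predicted that good solutions lie far apart for $k\ge3$, and Villani and Yang (2026) prove such a separation in a planted model. Lemma 3 is a weighted form of the same first moment count. We turn separation into savings by a small Gaussian perturbation of the costs, in the spirit of Chatterjee (2014). Sudakov's inequality would then give one valuable group, but a dual function could handle that group by overpricing a single column. Our main tool is therefore a Sudakov-type inequality with prescribed marginals, which yields valuable groups spread over a constant fraction of the columns.

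Section 2 states the main theorems. Section 3 proves the estimates behind the upper bounds, which the lower bounds also need. Section 4 proves the lower bounds, and Section 5 gives two applications.

### Notation

Fix $k\ge3$, let $m$ be a large multiple of $k$, and let $V=\{1,\dots,m\}$ be the set of rows. We identify sets with their incidence vectors and take $b=V$. The columns form the family $\mathcal K$ of all $k$-subsets of $V$. Put $N=\binom{m-1}{k-1}$, so that $|\mathcal K|=mN/k$. The costs $c_T$, $T\in\mathcal K$, are independent exponential variables with mean $N$. A new column has a support in $\mathcal K$ and a cost of its own.

A *packing* $P$ is a family of disjoint columns, and $c(P)$ is its total cost. If $k$ divides $|S|$, then $z(S)$ is the least cost of a partition of $S$ into columns. Thus $z^{\rm IP}=z(V)$. We call such a set $S$ *large* if $|S|\ge m/2$.

We write $x^+=\max\{x,0\}$. The letters $a$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. Constants with subscripts stay fixed. "With high probability" (w.h.p.) means with probability tending to 1 as $m\to\infty$, uniformly in any fixed set $S$ under discussion. For the Chernoff, bounded differences, Efron–Stein and Gaussian Poincaré inequalities, see Boucheron et al. (2013).

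**Example.** Let $m=6$ and $k=3$. Let $\{1,2,3\}$ and $\{4,5,6\}$ cost 1, and let the other 18 columns cost 10. Then $z^{\rm IP}=2$. A new copy of one of the 18 columns is improving only if it costs less than $-8$. But every OSF satisfies $F(T)+F(V\setminus T)\ge2$, so it prices at least nine of them at 1 or more. □

## 2 Values and Prices of Columns

**Definition 2.** *The value of $T\in\mathcal K$ is $p(T)=z(V)-z(V\setminus T)$. Its price under a feasible function $F$ is $F(T)$. For a function $f$ on $\mathcal K$ let*
$$\mu(f)=\frac1{|\mathcal K|}\sum_{T\in\mathcal K}f(T)^+ .$$

A new column with support $T$ and cost $t$ lowers the optimum if and only if $t<p(T)$. Every OSF satisfies $F(T)\ge p(T)$, since $z(V)=F(V)\le F(T)+z(V\setminus T)$.

For $\alpha\in\mathbb R^m$ write $\alpha(S)=\sum_{v\in S}\alpha_v$. Klabjan (2003) defines the *generator set* $E(\alpha)=\{T:\alpha(T)>c_T\}$ and the *generator function*
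$$F_\alpha(d)=\alpha d-\max\Big\{\sum_{T\in E(\alpha)}(\alpha(T)-c_T)x_T:\ Ax\le d,\ x\in\mathbb Z_+^{\mathcal K}\Big\},$$
and shows in his Lemma 1 that $F_\alpha$ is always feasible. For $S\subseteq V$ the definition reads
$$F_\alpha(S)=\min\{c(P)+\alpha(S\setminus\textstyle\bigcup P):\ P\text{ a packing in }S\}.\tag{1}$$
In particular $F_\alpha(T)\le\alpha(T)$.

**Proposition 1.** *We have $\mathbb E\,\mu(p)=1$. Moreover, for every $T\in\mathcal K$ there is a generator OSF with $F_\alpha(T)=p(T)$.*

*Proof.* Let $D$ be the optimal value without the column $T$, minus $z(V\setminus T)$. Then $D$ is independent of $c_T$ and $p(T)=\min\{c_T,D\}$. Almost surely, $T$ is in the optimal partition exactly when $c_T<D$. By symmetry this event has probability $1/N$. For a number $d\ge0$ we have $\mathbb E\min\{c_T,d\}=N\,\mathbb P(c_T<d)$. Hence $\mathbb E\,p(T)^+=1$.

For the second claim, let $\alpha_v=p(T)/k$ on $T$ and let $\alpha_v$ be very large elsewhere. In (1) with $S=V$, the uncovered set of a minimizing packing is then $\emptyset$ or $T$. Both cases give $z(V)$. So $F_\alpha$ is an OSF and $p(T)\le F_\alpha(T)\le\alpha(T)=p(T)$. □

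**Example (continued).** Take $\alpha_v=-8/3$ on $\{1,2,4\}$ and $\alpha_v=20$ elsewhere. This OSF prices $\{1,2,4\}$ correctly at $-8$, but it prices $\{3,5,6\}$ at 10. □

So each column is priced correctly by some OSF. Our main result is that no single OSF comes close on average.

**Theorem 1.** *There are constants $a,C>0$ such that w.h.p. the following statements hold.*

1. *Every feasible function $F$ with gap at most 1, and in particular every OSF, satisfies $F(T)\ge a\log m$ for at least $a|\mathcal K|$ sets $T\in\mathcal K$.*
2. *Some generator OSF satisfies $F_\alpha(T)\le C\log m$ for all $T\in\mathcal K$.*

**Theorem 2.** *There are constants $a,C>0$ such that for every sequence $\gamma=\gamma(m)$ with $1\le\gamma=o(m)$, w.h.p.*
$$a\log\frac m\gamma\ \le\ \inf\{\mu(F):F\text{ feasible with gap at most }\gamma\}\ \le\ C\log\frac m\gamma .$$
*The upper bound is achieved by a generator function.*

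Both theorems are proved in Section 4.

## 3 Generator Functions with Constant Multipliers

For $\lambda>0$ let $y_\lambda$ be the generator function with $\alpha_v=\lambda/k$ for all $v$. If $k$ divides $|S|$, then
$$y_\lambda(S)=\min\{c(P)+\lambda(|S|/k-|P|):\ P\text{ a packing in }S\}.$$
This is also the least cost of a partition of $S$ under the costs $\min\{c_T,\lambda\}$. The optimal packing $P$ is almost surely unique, and we put $\nu_\lambda(S)=|S|/k-|P|$.

For a column $U\subseteq S$, let $y^U_\lambda(S)$ be the same minimum over packings that do not use $U$, and put
$$D_\lambda(S,U)=y^U_\lambda(S)-y_\lambda(S\setminus U).$$
This quantity is at most $\lambda$ and does not depend on $c_U$. It satisfies
$$y_\lambda^U(S)-y_\lambda(S)=(D_\lambda(S,U)-c_U)^+.\tag{2}$$

**Lemma 1.** *Let $k$ divide $|S|$ and let $|S|\ge m/3$. Then $\mathbb E\,z(S)\le C_0m$, and for all $s>0$*
$$\mathbb P(|y_\lambda(S)-\mathbb E\,y_\lambda(S)|\ge s)\le2\exp\big(-2s^2/(m\lambda^2)\big).$$

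*Proof.* A set family $\mathcal H$ is $\kappa$-*spread* if every set $Z$ is contained in at most $\kappa^{-|Z|}|\mathcal H|$ of its members. Suppose that in addition the members have size at most $q$ and the elements have independent exponential weights of mean 1. Frankston et al. (2021, Theorem 1.7 and the remark following it) show that the least weight of a member then has expectation $O(q/\kappa)$.

Let $q=|S|/k$. A uniformly random partition of $S$ contains $i$ given disjoint columns with probability
$$\prod_{l<i}\binom{(q-l)k-1}{k-1}^{-1}\le\prod_{l<i}(q-l)^{1-k}\le(q/e)^{-(k-1)i}.$$
Hence $\mathbb E\,z(S)\le CNq^{2-k}\le C_0m$.

For the second claim, group the columns by their smallest row. A partition uses at most one column from each group. Changing the costs in one group therefore changes $y_\lambda(S)$ by at most $\lambda$, and the bounded differences inequality applies. □

The first step of the next proof, which exposes the columns at a few rows last, resembles an argument of Johansson et al. (2008).

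**Proposition 2.** *If $S$ is large, $U\subseteq S$ is a column and $\lambda\le\log^2m$, then $\mathbb P(D_\lambda(S,U)\ge t)\le Ce^{-at}$ for all $t\ge0$.*

*Proof.* We drop the subscript $\lambda$. Put $S'=S\setminus U$, $X=y^U(S)$, $Y=y(S')$, $D=X-Y$ and $f(t)=\mathbb P(D>t)$. It suffices to bound $f$. Let $r=k-1$ and $K=12k(C_0+1)$. Since $D\le\lambda$, we may assume $\lambda>K$.

Let $\mathcal R$ be the set of $r$-tuples of disjoint columns in $S'$. Then $a(mN)^r\le|\mathcal R|\le(mN/k)^r$. Call a set $Q\subseteq S'$ of size $kr$ *removable* if $y(S'\setminus Q)\le Y$, and call a tuple removable if its union is. Let $\varphi$ be the fraction of $kr$-sets that are removable. It is also the fraction of removable tuples in $\mathcal R$.

*Step 1.* We show that for every constant $\varphi_0>0$ there is an $a>0$ with
$$\mathbb P(D>t,\ \varphi\ge\varphi_0)\le ke^{-at}.\tag{3}$$
Condition on the costs inside $S'$ and assume $\varphi\ge\varphi_0$. Call a tuple $(Q_1,\dots,Q_k)$ of $(k-1)$-subsets of $S'$ *admissible* if the sets are disjoint and their union is removable. At least a fraction $\varphi_0/2$ of all tuples are admissible.

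Write $U=\{u_1,\dots,u_k\}$. We choose $Q_1,\dots,Q_k$ in turn, so that at least a fraction $2^{-i-1}\varphi_0$ of the continuations of $(Q_1,\dots,Q_i)$ are admissible. If this holds for $i-1$, then by averaging at least a fraction $2^{-i-1}\varphi_0$ of all sets $Q_i$ qualify. The costs of the columns $\{u_i\}\cup Q_i$ are still unexposed. So, except with probability $e^{-at}$, some qualifying $Q_i$ gives a column of cost at most $t/k$, and we choose it.

If all $k$ choices succeed, the tuple is admissible. Adding the $k$ columns to an optimal packing of $S'\setminus\bigcup Q_i$ gives $X\le Y+t$. This proves (3).

*Step 2.* Let $L\ge2K$ be a constant and let $P^*$ be the optimal packing of $S'$. By Lemma 1, $Y\le(C_0+1)m$ except with probability $e^{-\sqrt m}$. In that case $P^*$ has at least $m/(3k)-m/(12k)$ columns of cost at most $K$, and these form at least $(m/(5k))^r$ tuples. Fix $\tau=(T_1,\dots,T_r)\in\mathcal R$. By symmetry,
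$$f(t+rL)\le(5N)^r\,\mathbb P\big(D>t+rL,\ \ T_i\in P^*\text{ and }c_{T_i}\le K\text{ for all }i\big)+e^{-\sqrt m}.$$

Fix all costs outside $\tau$, and view $X,Y,D$ as functions of $s=(c_{T_1},\dots,c_{T_r})$. Let $B$ be the event that, for some $s\in[0,K]^r$, we have $D(s)>t+rL$ and $\tau$ is removable. This event depends only on the costs outside $\tau$. A tuple contained in $P^*$ is removable, and $\mathbb P(s\in[0,K]^r)\le(K/N)^r$. Therefore
$$f(t+rL)\le(5K)^r\,\mathbb P(B)+e^{-\sqrt m}.\tag{4}$$

The functions $X$ and $Y$ are nondecreasing, $Y$ is 1-Lipschitz in each coordinate, and $y(S'\setminus\bigcup T_i)$ does not depend on $s$. So on $B$, for every $s\in[K,L]^r$, we have $D(s)>t$ and $\tau$ is removable. Let $Y_\infty$ be the value of $Y$ when the columns of $\tau$ are forbidden. Split $B$ into $B_1$, where $Y(L,\dots,L)=Y_\infty$, and the remainder $B_2$.

On $B_1$ the function $Y$ is constant on $[L,\infty)^r$. So throughout this region $D>t$ and $\tau$ is removable. The region has probability at least $1/2$. By symmetry and (3),
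$$\mathbb P(B_1)\le2\,\mathbb E[\varphi\,\mathbf 1_{D>t}]\le2\varphi_0f(t)+2ke^{-at}.$$

On $B_2$ we have $Y(s)<Y_\infty$ for all $s\in[K,L]^r$, so $P^*$ uses a column of $\tau$. This cube has probability at least $(L/(4N))^r$. Hence
$$\mathbb P(B_2)\le(4N/L)^r\,\mathbb P\big(D>t,\ \ c_{T_i}\le L\text{ for all }i,\ \ T_i\in P^*\text{ for some }i\big).$$
Except with probability $e^{-am}$, at most $2Lm/k$ columns cost at most $L$. Then at most $r(m/k)(2Lm/k)^{r-1}$ tuples satisfy the last two conditions. Averaging over $\tau\in\mathcal R$ gives
$$\mathbb P(B_2)\le(C/L)f(t)+e^{-\sqrt m},$$
where $C$ does not depend on $L$.

Now take $\varphi_0$ small and $L$ large. For $t\le\lambda$ we have $e^{-\sqrt m}\le e^{-t}$, and $f$ vanishes beyond $\lambda$. So (4) gives $f(t+rL)\le\frac12f(t)+Ce^{-at}$ for all $t\ge0$. Iterating this inequality proves the claim. □

**Proposition 3.** *There are positive constants $C_1,C_2,a_1,\lambda_1$ such that, with $\Lambda=C_1\log m$, the following hold for every large $S$.*

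1. *With probability at least $1-1/m$ we have $\nu_\Lambda(S)=0$, and hence $y_\Lambda(S)=z(S)$.*
2. *W.h.p. $z(S)-y_\lambda(S)\le me^{-a_1\lambda}$ for all $\lambda\ge\lambda_1$.*
3. *W.h.p., for every $t\ge1$, any $t$ columns of the optimal partition of $S$ together cost at most $C_2t\log(em/t)$.*

*Proof.* Let $\lambda\le\log^2m$ and $\nu=\nu_\lambda(S)$. If the optimal packing covers no row of $U$, then $D_\lambda(S,U)=\lambda$. There are $\binom{k\nu}{k}\ge\nu^k$ such columns $U$. Proposition 2 gives $\mathbb E\,\nu^k\le Cm^ke^{-a\lambda}$. Hence $\mathbb E\,\nu\le Cme^{-4a_1\lambda}$ for a suitable $a_1$, and statement 1 follows.

As a function of $\lambda$, $y_\lambda(S)$ is piecewise linear with slope $\nu_\lambda(S)$. Therefore $\mathbb E(y_\Lambda(S)-y_l(S))\le Cme^{-4a_1l}$ for $l\le\Lambda$. For integers $l\le\Lambda$ let
$$q_l=\mathbb P\big(y_\Lambda(S)-y_l(S)>me^{-2a_1l}\big).$$
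By Markov's inequality, $q_l\le Ce^{-2a_1l}$. Choose an integer $\lambda_1\ge1$ with $Ce^{-2a_1\lambda_1}\le1/2$. For each fixed $l\ge\lambda_1$, the concentration in Lemma 1 gives $q_l\to0$. By dominated convergence, $\sum_{\lambda_1\le l\le\Lambda}q_l\to0$. Statement 2 now follows from statement 1, monotonicity in $\lambda$, and $\lfloor\lambda\rfloor\ge\lambda/2$.

The optimal partition $M$ satisfies $\sum_{T\in M}(c_T-\lambda)^+\le z(S)-y_\lambda(S)$. So under statement 2, any $t$ of its columns cost at most $t\lambda+me^{-a_1\lambda}$. Taking $\lambda=\lambda_1+a_1^{-1}\log(m/t)$ proves statement 3. □

We call a packing *tame* if it has the property in statement 3. A tame packing costs at most $C_2m$, each of its columns costs at most $C_2\log(em)$, and its subsets are tame.

Next we show that deleting rows does not raise the optimum by much.

**Lemma 2.** *If $k$ divides $|W|$ and $|W|\le m/4$, then $\mathbb E\,(y_\Lambda(V\setminus W)-y_\Lambda(V))^+\le C|W|$.*

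*Proof.* Write $y=y_\Lambda$. We delete $k$ rows at a time. Let $S$ be large with $|S|\ge3m/4$, and put $g(T)=y(S\setminus T)$ for columns $T\subseteq S$. It suffices to prove $\mathbb E(g(T_0)-y(S))^+\le C$ for each column $T_0\subseteq S$.

Given the costs inside $S\setminus(T\cup T')$, the variables $g(T)$ and $g(T')$ are independent and identically distributed. The variable $g(T)$ depends on at most $kN$ further costs $c_U$. By (2), resampling $c_U$ increases $g(T)$ by at most $(D-c_U)^+$, where $D=D_\Lambda(S\setminus T,U)$. Proposition 2 gives
$$\mathbb E\big((D-c_U)^+\big)^2\le\frac{\mathbb E(D^+)^3}{3N}\le\frac CN .$$
The Efron–Stein inequality, applied conditionally, now yields $\mathbb E(g(T)-g(T'))^2\le C$.

Fix $v\in T_0$. If $\nu_\Lambda(S)=0$, then $y(S)=c_T+g(T)$ for some $T\ni v$. In that case
$$(g(T_0)-y(S))^+\le\sum_{v\in T\subseteq S}(g(T_0)-g(T)-c_T)^+ .$$
Each $c_T$ in this sum is independent of the pair $(g(T_0),g(T))$. So each of the at most $N$ terms has expectation at most $\mathbb E(g(T_0)-g(T))^2/(2N)\le C/N$.

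The event $\nu_\Lambda(S)>0$ has probability at most $1/m$. On it we use $g(T_0)\le y(S)+k\Lambda$, which follows by dropping the columns that meet $T_0$. This contributes $o(1)$. □

## 4 Complementary Columns

The lower bounds follow from the next theorem, which does not mention dual functions.

**Theorem 3.** *There are an integer $j$ and constants $a,C>0$, depending only on $k$, with the following property. Let $h=h(m)$ be an integer with $1\le h=o(m)$. Let $V_1,\dots,V_j$ be fixed disjoint sets of $\lfloor m/j\rfloor$ rows, and let $\Omega_i$ be the family of $kh$-subsets of $V_i$. Then w.h.p. there is a probability distribution $\pi$ on $\Omega_1\times\dots\times\Omega_j$ such that*

1. *each marginal of $\pi$ is pointwise at most $C$ times the uniform distribution, and*
2. *for every $(W_1,\dots,W_j)$ in the support of $\pi$, the set $V\setminus\bigcup W_i$ has a partition of cost at most $z(V)-ah\log(m/h)$, in which every column costs at most $C\log m$.*

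*Proof of Theorems 1 and 2.* The upper bounds follow from Proposition 3 and $y_\lambda(T)\le\lambda$. We take $\lambda=\Lambda$ for Theorem 1 and $\lambda=a_1^{-1}\log(m/\gamma)$ for Theorem 2.

For the lower bounds, apply Theorem 3 with $h=\lceil\gamma\rceil$. Draw $(W_1,\dots,W_j)$ from $\pi$, and split each $W_i$ uniformly at random into $k$-sets $T_{i1},\dots,T_{ih}$. The $k$-subsets of $V_i$ form a constant fraction of $\mathcal K$, so
$$\mathbb P(T_{il}=T)\le C/|\mathcal K|\qquad\text{for all }i,l,T.\tag{5}$$
Let $F$ be any feasible function with gap at most $\gamma$, and let $M$ be the partition from statement 2. Subadditivity gives
$$z(V)-\gamma\le F(V)\le c(M)+\sum_{i,l}F(T_{il}).$$
Since $\gamma\le h$ and $m/h\to\infty$, every outcome satisfies
$$\sum_{i,l}F(T_{il})\ge\frac a2\,h\log\frac mh .\tag{6}$$
Taking expectations and using (5) gives $Cj\,\mu(F)\ge\frac a2\log(m/h)$. This proves Theorem 2.

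For Theorem 1 take $\gamma=h=1$. By (6), in every outcome one of the $j$ sets has price at least $\frac a{2j}\log m$. By (5), the sets with such a price form at least a fraction $1/(Cj)$ of $\mathcal K$. □

The rest of this section proves Theorem 3.

### 4.1 Small Exchanges Are Rare

Let $\varepsilon>0$ be a small constant. Call two sets $X,X'\subseteq V$ *linked* if there are tame packings $P,P'$ with no common column such that $|P|=|P'|\le\varepsilon m$ and, as vectors,
$$X+\sum_{T\in P}T=X'+\sum_{T\in P'}T.\tag{7}$$
Every set is linked to itself by empty packings. The next lemma is where $k\ge3$ is essential.

**Lemma 3.** *For a sufficiently small $\varepsilon=\varepsilon(k)$ the following holds. If $h\ge1$, $|X|=|X'|=kh$ and $|X'\setminus X|\ge kh/2$, then $X$ and $X'$ are linked with probability at most $2(h/m)^{h/4}$.*

*Proof.* By (7), $P$ covers $X'\setminus X$, so $t=|P|\ge\lceil h/2\rceil$. There are at most $(emN/(kt))^t$ choices for $P$. Each determines $\bigcup P'$, which has at most $(kt)^{(k-1)t}$ partitions.

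The $2t$ distinct columns have total cost at most $s=2C_2t\log(em/t)$. This has probability at most
$$\frac{(s/N)^{2t}}{(2t)!}\le\Big(\frac{eC_2\log(em/t)}N\Big)^{2t}.$$
So the expected number of pairs $P,P'$ of size $t$ is at most
$$\big[C(t/m)^{k-2}\log^2(em/t)\big]^t .$$
For small $\varepsilon$ and $t\le\varepsilon m$ this is at most $(t/m)^{t/2}$, and these bounds decrease by a factor of at least 2 at each step. The first of them is at most $(h/m)^{h/4}$. □

### 4.2 A Sudakov Inequality with Prescribed Marginals

**Lemma 4.** *Let $R\ge1$ and let $j>(4R+1)^2$ be an integer. There is an $H_0=H_0(j)$ such that the following holds for $H\ge H_0$.*

*Let $\Omega=\Omega_1\times\dots\times\Omega_j$ be finite, and let $\mathcal G\subseteq\Omega$ with $|\mathcal G|\ge|\Omega|/2$. Let $B_i\subseteq\Omega_i^2$ with $|B_i|\le e^{-H}|\Omega_i|^2$. Let $x_\omega\in\mathbb R^d$, $\omega\in\mathcal G$, have norm at most $R$. Assume that $\|x_\omega-x_{\omega'}\|\ge1$ whenever $\omega,\omega'\in\mathcal G$ agree outside coordinate $i$ and $(\omega_i,\omega_i')\notin B_i$.*

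*Let $\Pi$ be the set of distributions on $\mathcal G$ that have the same $j$ marginals as the uniform distribution $\pi_0$ on $\mathcal G$. Then a standard Gaussian vector $w\in\mathbb R^d$ satisfies*
$$\mathbb E\max_{\pi\in\Pi}\sum_\omega\pi(\omega)\langle x_\omega,w\rangle\ \ge\ 2^{-j/2-7}\sqrt H .$$

*Proof.* Let $\mathcal A$ be the space of functions on $\mathcal G$ of the form $\sum_if_i(\omega_i)$. For $\pi\in\Pi$ define
$$I(\pi)=\sum_\omega\pi(\omega)\log\frac{\pi(\omega)}{\pi_0(\omega)},\qquad\Delta(\pi)=\min_{f\in\mathcal A^d}\mathbb E_\pi\|x_\omega-f(\omega)\|^2 .$$
Put $\eta=2^{-j-2}$.

*Step 1: if $I(\pi)\le\eta H$, then $\Delta(\pi)\ge1/32$.* Suppose not. Then for some $f=\sum_if_i$ the set $Z=\{\omega\in\mathcal G:\|x_\omega-f(\omega)\|<1/4\}$ has $\pi(Z)\ge1/2$. The log-sum inequality gives
$$I(\pi)\ge\pi(Z)\log\frac1{\pi_0(Z)}-\log2.$$
Hence $Z$ has density at least $e^{-2\eta H}/8$ in $\Omega$.

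Choose $\omega_i,\omega_i'\in\Omega_i$ uniformly and independently for each $i$. By $j$ applications of the Cauchy–Schwarz inequality, the box $\prod_i\{\omega_i,\omega_i'\}$ lies in $Z$ with probability at least
$$(|Z|/|\Omega|)^{2^j}\ge8^{-2^j}e^{-H/2}.$$
For large $H$ this exceeds $je^{-H}$. So some box in $Z$ has $(\omega_i,\omega_i')\notin B_i$ for all $i$.

We now compare the edges and diagonals of this box, as in Enflo (1969). The vectors $d_i=f_i(\omega_i)-f_i(\omega_i')$ have norm at least $1/2$. Averaging over signs shows that $\|\sum_i\pm d_i\|^2\ge j/4$ for some choice of signs. But this sum is the difference of the values of $f$ at two opposite corners, so its norm is at most $2R+1/2$. This contradicts $j>(4R+1)^2$.

*Step 2.* For $\xi\in\mathbb R^d$ let $\pi_\xi$ maximize the strictly concave function $\mathbb E_\pi\langle x_\omega,\xi\rangle-I(\pi)$ over $\Pi$. This is an entropy projection in the sense of Csiszár (1975). The maximizer is positive, because $\pi_0\in\Pi$ is positive and $t\log t$ has slope $-\infty$ at 0. The Hessian is negative definite, so $\pi_\xi$ is smooth in $\xi$ by the implicit function theorem. The optimality conditions and the constraints read
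$$\log\pi_\xi-\langle x,\xi\rangle\in\mathcal A,\qquad\mathbb E_{\pi_\xi}f=\mathbb E_{\pi_0}f\quad\text{for all }f\in\mathcal A .$$

Let $x^l$ be the $l$th coordinate of $x$, and differentiate in $\xi_l$. The first relation gives $\partial_l\log\pi_\xi-x^l\in\mathcal A$. The second shows that $\partial_l\log\pi_\xi$ is orthogonal to $\mathcal A$ in $L^2(\pi_\xi)$. Thus $\partial_l\log\pi_\xi$ is the component of $x^l$ orthogonal to $\mathcal A$, and $\partial_l\mathbb E_{\pi_\xi}x^l$ is its squared norm. These derivatives lie in $[0,R^2]$, and
$$\sum_l\partial_l\,\mathbb E_{\pi_\xi}x^l=\Delta(\pi_\xi).$$

Let $\beta=\sqrt{\eta H}$ and $\Psi=\mathbb E_w\,\mathbb E_{\pi_{\beta w}}\langle x_\omega,w\rangle$. Gaussian integration by parts gives
$$\Psi=\beta\,\mathbb E_w\Delta(\pi_{\beta w}).$$
Comparing the maximizer $\pi_{\beta w}$ with $\pi_0$ and taking expectations gives
$$\beta\Psi\ge\mathbb E_wI(\pi_{\beta w}).$$
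If $I(\pi_{\beta w})>\eta H$ with probability at least $1/2$, the second relation yields $\Psi\ge\beta/2$. Otherwise the first relation and Step 1 yield $\Psi\ge\beta/64$. Since $\beta/64=2^{-j/2-7}\sqrt H$, the lemma follows. □

### 4.3 Perturbing the Costs

*Proof of Theorem 3.* Take $\varepsilon$ from Lemma 3. Put $\delta=\varepsilon^2/2$ and $R=\max\{1,\sqrt{C_2/\delta}\}$, and then fix an integer $j>(4R+1)^2$. Let $H=h\log(m/h)$. We have $H/h\to\infty$ and $H=o(m)$.

We start from an auxiliary instance $c$ and construct an instance $\tilde c$, with the same distribution, that satisfies the theorem w.h.p. Write $c_T=\|v_T\|^2$, where the $v_T\in\mathbb R^2$ are independent centered Gaussian vectors with covariance $(N/2)I_2$.

*Step 1: many well separated partitions.* Let $\Omega=\prod_i\Omega_i$. For $\omega=(W_1,\dots,W_j)\in\Omega$ let $M_\omega$ be the optimal partition of $V\setminus\bigcup W_i$ under $c$. Let $\mathcal G$ consist of those $\omega$ for which $M_\omega$ is tame and
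$$c(M_\omega)\le z(V)+\sqrt{hH}.\tag{8}$$
Each fixed $\omega$ belongs to $\mathcal G$ w.h.p. This follows from statements 1 and 3 of Proposition 3, Lemma 2 with Markov's inequality, and $y_\Lambda(V)\le z(V)$. Hence w.h.p. $|\mathcal G|\ge|\Omega|/2$.

Let $B_i$ be the set of linked pairs in $\Omega_i^2$. Two random members of $\Omega_i$ share more than $kh/2$ rows with probability at most $2^{kh}(kh/|V_i|)^{kh/2}\le e^{-H/4}$. With Lemma 3 this gives $\mathbb E|B_i|\le3e^{-H/4}|\Omega_i|^2$. So w.h.p. $|B_i|\le e^{-H/8}|\Omega_i|^2$ for every $i$.

Suppose that $\omega,\omega'\in\mathcal G$ agree outside coordinate $i$ and $(W_i,W_i')\notin B_i$. The packings $M_\omega\setminus M_{\omega'}$ and $M_{\omega'}\setminus M_\omega$ are tame, have equal size, and satisfy (7) with $X=W_i$ and $X'=W_i'$. So each has more than $\varepsilon m$ columns. The expected number of columns of cost at most $\varepsilon$ is at most $\varepsilon m/3$, and w.h.p. there are at most $\varepsilon m/2$ of them. Then all such pairs satisfy $c(M_\omega\setminus M_{\omega'})\ge\delta m$.

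Define $x_\omega\in(\mathbb R^2)^{\mathcal K}$ to have block $-v_T/\sqrt{\delta m}$ for $T\in M_\omega$, and zero blocks elsewhere. Then
$$\|x_\omega\|^2=\frac{c(M_\omega)}{\delta m},\qquad\|x_\omega-x_{\omega'}\|^2=\frac{c(M_\omega\triangle M_{\omega'})}{\delta m}.$$
So w.h.p. the hypotheses of Lemma 4 hold with $H/8$ in place of $H$.

*Step 2: the distribution.* Let $w=(w_T)$ be a standard Gaussian vector independent of $v$. Given a $v$ for which Step 1 succeeds, the maximum in Lemma 4 has expectation at least $3a_2\sqrt H$ for a constant $a_2>0$. It is $R$-Lipschitz in $w$, so its variance is at most $R^2$. Hence w.h.p. it is at least $2a_2\sqrt H$.

Since $\log|\Omega|\le jkH$, a union bound shows that w.h.p. $\langle x_\omega,w\rangle\le C_3\sqrt H$ for all $\omega\in\mathcal G$, where $C_3=2R\sqrt{jk}$. A maximizing distribution therefore gives mass at least $a_2/C_3$ to the tuples with
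$$\langle x_\omega,w\rangle\ge a_2\sqrt H.\tag{9}$$
Let $\pi$ be this distribution conditioned on (9). Its marginals are at most $2C_3/a_2$ times uniform, which is statement 1.

*Step 3: the new costs.* Put
$$\theta=\frac{a_2\sqrt\delta}{16},\qquad\sigma=\theta\sqrt{H/m},\qquad\rho=\sqrt{1-2\sigma^2/N}=1-o(1).$$
Let $\tilde v=\rho v+\sigma w$ and $\tilde c_T=\|\tilde v_T\|^2$. Then $\tilde c$ has the same distribution as $c$, and
$$\tilde c(M_\omega)=\rho^2c(M_\omega)-2\rho\theta\sqrt{\delta H}\,\langle x_\omega,w\rangle+\sigma^2\sum_{T\in M_\omega}\|w_T\|^2 .$$
The last sum is a chi-square variable with at most $m$ degrees of freedom. It exceeds $8m$ with probability at most $2^{m/2}e^{-2m}$. As $|\Omega|\le2^m$, w.h.p. it is at most $8m$ for all $\omega$. By (8) and (9), every $\omega$ in the support of $\pi$ then satisfies
$$\tilde c(M_\omega)\le z(V)-32\theta^2H+8\theta^2H+o(H).\tag{10}$$

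It remains to compare $z(V)$ with the optimal value $\tilde z(V)$ under $\tilde c$. Let $\tilde M$ attain $\tilde z(V)$. We can write $v=\rho\tilde v+\sigma w'$, where $w'$ is standard Gaussian and independent of $\tilde v$. Then
$$z(V)\le c(\tilde M)=\rho^2\tilde z(V)+2\rho\sigma\sum_{T\in\tilde M}\langle\tilde v_T,w_T'\rangle+\sigma^2\sum_{T\in\tilde M}\|w_T'\|^2 .$$
Given $\tilde v$, the middle term is a centered Gaussian with variance at most $4\sigma^2\tilde z(V)$. By Proposition 3 this variance is w.h.p. $O(H)$, so the term is w.h.p. $o(H)$. The last term is w.h.p. at most $8\theta^2H$. Combining this with (10), w.h.p.
$$\tilde c(M_\omega)\le\tilde z(V)-15\theta^2H$$
throughout the support of $\pi$.

Finally, $\tilde c_T\le2c_T+2\sigma^2\|w_T\|^2$, and w.h.p. $\max_T\|w_T\|^2\le C\log m$. Since $M_\omega$ is tame under $c$, each of its columns costs at most $C\log m$ under $\tilde c$. This proves statement 2 for $\tilde c$. □

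**Remark 1.** The lower bounds use $F(T)\le c_T$ only for columns of cost at most $C\log m$. W.h.p. there are $O(m\log m)$ such columns, and for large $C$ they contain the optimal partition. Hence, for a large enough constant $C'$, Theorems 1 and 2 also hold for the IP restricted to its $n$ cheapest columns whenever $n\ge C'm\log m$. Prices are still taken over all of $\mathcal K$.

## 5 Applications

### 5.1 False Alarms in Pricing

Draw a new column independently of the instance, with support uniform in $\mathcal K$ and an exponential cost of mean $N$.

**Corollary 1.** *W.h.p. the instance has the following property. For every OSF, the conditional probability that the new column lowers the optimum, given that its reduced cost is negative, is at most $C\mu(p)/\log m$. In particular, for any $g(m)\to\infty$ it is w.h.p. at most $g(m)/\log m$.*

*Proof.* Given the instance, the column is improving with probability at most $\mu(p)/N$. By Theorem 1, its reduced cost is negative with probability at least
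$$a\big(1-e^{-(a\log m)/N}\big)\ge\frac{a^2\log m}{2N}.$$
Dividing gives the first claim. The second follows from $\mathbb E\,\mu(p)=1$ and Markov's inequality. □

In a procurement auction, an OSF tells a losing bidder that no bid above $F(T)$ would have won the bundle $T$. That statement is always correct. By Corollary 1, in this model a random bid below $F(T)$ would almost always have lost as well.

### 5.2 The Size of the Generator Set

Evaluating $F_\alpha$ requires solving an IP with $|E(\alpha)|$ variables, so small generator sets are desirable. Klabjan (2003) argues that they must grow in the worst case unless $\mathcal{NP}=\text{co-}\mathcal{NP}$. Theorem 1 gives an unconditional and tight bound for typical instances of our model.

**Corollary 2.** *W.h.p. every generator OSF has $|E(\alpha)|\ge am\log m$. This order is attained by a constant vector $\alpha$.*

*Proof.* Take $a$ from Theorem 1, and let $Z=\{v:\alpha_v\ge(a/k)\log m\}$. At least $amN/k$ columns satisfy $\alpha(T)\ge F_\alpha(T)\ge a\log m$, and each of them meets $Z$. Hence $|Z|\ge am/k$. Every column inside $Z$ of cost less than $a\log m$ belongs to $E(\alpha)$.

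For a fixed set of $\lceil am/k\rceil$ rows, the number of such columns is binomial with mean at least $a'm\log m$, for some constant $a'>0$. It falls below half its mean with probability at most $e^{-(a'/8)m\log m}$. A union bound over at most $2^m$ sets proves the lower bound.

By Proposition 3, $y_\Lambda$ is w.h.p. an OSF. Its generator set consists of the columns of cost less than $\Lambda$, and w.h.p. there are at most $2\Lambda m/k$ of them. □

In this model, adapting $\alpha$ to the instance can therefore reduce the size of an optimal generator set by at most a constant factor.

## 6 Conclusions

Each new column is priced correctly by some optimal subadditive function. In random set partitioning with $k\ge3$, however, every single OSF overprices on average by a factor of order at least $\log m$. A generator function with constant multipliers matches this order, so more elaborate dual functions can improve only the constant. Allowing a gap $\gamma$ with $1\le\gamma=o(m)$ changes the order to $\log(m/\gamma)$.

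Our upper and lower constants are far apart. We do not know whether every OSF must overprice almost all columns, rather than a constant fraction of them. The lower bound also leaves open the case $k=2$, where short alternating paths exist and Lemma 3 does not apply. Finally, Proposition 1 shows that $|\mathcal K|$ optimal functions together give exact prices. It would be useful to know how many are needed to come within a constant factor on average.

## References

Angulo, G., Kocuk, B. and Morán, D. 2024. Generator Subadditive Functions for Mixed-Integer Programs. arXiv:2410.21467.

Borst, S., Dadush, D., Huiberts, S. and Tiwari, S. 2023. On the Integrality Gap of Binary Integer Programs with Gaussian Data. *Mathematical Programming*, **197**, 1221–1263.

Boucheron, S., Lugosi, G. and Massart, P. 2013. *Concentration Inequalities.* Oxford University Press.

Chatterjee, S. 2014. *Superconcentration and Related Topics.* Springer.

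Claus, G., Cambazard, H. and Jost, V. 2020. Analysis of Reduced Costs Filtering for Alldifferent and Minimum Weight Alldifferent Global Constraints. In *Proceedings of ECAI 2020.*

Csiszár, I. 1975. I-Divergence Geometry of Probability Distributions and Minimization Problems. *Annals of Probability*, **3**, 146–158.

Dyer, M. and Frieze, A. 1989. Probabilistic Analysis of the Multidimensional Knapsack Problem. *Mathematics of Operations Research*, **14**, 162–176.

Enflo, P. 1969. On the Nonexistence of Uniform Homeomorphisms between $L_p$-Spaces. *Arkiv för Matematik*, **8**, 103–105.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. 2021. Thresholds versus Fractional Expectation-Thresholds. *Annals of Mathematics*, **194**, 475–495. Theorem numbers refer to arXiv:1910.13433.

Johansson, A., Kahn, J. and Vu, V. 2008. Factors in Random Graphs. *Random Structures and Algorithms*, **33**, 1–28.

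Johnson, E. 1973. Cyclic Groups, Cutting Planes and Shortest Paths. In *Mathematical Programming.* T. Hu and S. Robinson (editors). Academic Press, 185–211.

Klabjan, D. 2003. A New Subadditive Approach to Integer Programming: Theory and Algorithms. Manuscript, University of Illinois at Urbana-Champaign.

Martin, O., Mézard, M. and Rivoire, O. 2005. Random Multi-Index Matching Problems. *Journal of Statistical Mechanics*, P09006.

Moazzez, B. and Cheung, K. 2014. Certificates of Optimality and Sensitivity Analysis using Generalized Subadditive Generator Functions: A Test Study on Knapsack Problems. *Optimization Online.*

Villani, L. and Yang, D. 2026. Planted Matchings in Random Hypergraphs. arXiv:2612.05323.

Wolsey, L. 1981. Integer Programming Duality: Price Functions and Sensitivity Analysis. *Mathematical Programming*, **20**, 173–195.
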